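# Correlated Stochastic Knapsack with a Submodular Objective Is Harder than 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the correlated stochastic knapsack problem with a monotone submodular objective and a partition matroid, as formulated by Yang et al. [ESA 2022]. The deterministic version has approximation threshold $1-1/e$. We prove that the stochastic version is strictly harder: for an absolute constant $c>0$, it is strongly NP-hard to approximate within $1-1/e-c$. This rules out pseudo-polynomial algorithms as well, and it holds whether or not a policy may risk an overflow. For sizes written in binary, we obtain a gap below $1-1/e$ also when items can be cancelled, and when rewards are deterministic. We further show that the linear version has no polynomial-time approximation scheme, even with unit rewards.

## 1 Introduction

The knapsack problem has been generalized in two well-studied directions. One replaces the linear profit by a monotone submodular function. The other makes sizes and rewards random, and asks for an adaptive policy.

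In the first direction, the ratio $1-1/e$ is remarkably stable. It is achievable under a knapsack constraint [18] and, up to $\varepsilon$, under a knapsack constraint together with a matroid [6]. It is also achievable against the best adaptive policy when rewards are random and the constraint is a matroid [1]. It cannot be improved even for coverage functions [8].

Fukunaga et al. [10] and Yang et al. [19] combined the two directions, letting the random size of an item determine its reward. The pseudo-polynomial algorithm of [19] has ratio $(1-1/\sqrt e)/2\approx0.1967$, and its authors ask how much of the loss can be removed. To our knowledge, the only known limit is the $1-1/e$ inherited from the deterministic problem. Do random sizes make the problem harder to approximate at all? We show that they do.

### 1.1 Formal Problem Statement

There are $n$ items, partitioned into *groups*, and an integer budget $B$. Item $i$ has an independent random size $\mathsf{size}_i\in\{0,1,2,\dots\}$ with a given distribution. Its reward is $R_i(\mathsf{size}_i)$, where $R_i$ is non-decreasing and integer-valued.

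A policy inserts items one at a time, at most one from each group, and sees each size after the insertion. An item is *collected* if the total size, including its own, is at most $B$. The first item that overflows ends the process and is not collected.

The value of a run is $f(r)$, where $r_i$ is the reward of item $i$ if it is collected and $0$ otherwise. The function $f$ is monotone and lattice-submodular, meaning $f(r)+f(r')\ge f(r\vee r')+f(r\wedge r')$. We write $\mathsf{OPT}$ for the largest expected value of an adaptive policy.

Our objectives are explicit *weighted coverage functions*. Each item covers a set of weighted points, the set grows with the reward, and $f$ is the weight of the union. Such functions are monotone and lattice-submodular.

### 1.2 Our Contributions

Call a class of instances *$\alpha$-hard* if it is NP-hard, given an instance and a number $v$, to distinguish $\mathsf{OPT}\ge v$ from $\mathsf{OPT}\le\alpha v$.

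**Theorem 1.** *There is an absolute constant $c>0$ for which the problem is $(1-1/e-c)$-hard. This holds even if $B$ is polynomial in $n$, every size takes at most three values, every reward is $0$ or $1$, and $f$ is a weighted coverage function.*

A policy can be simulated to estimate its value. Hence, unless $\mathrm{NP}=\mathrm{RP}$, no policy computable in time polynomial in $n$ and $B$ has a ratio better than $1-1/e-c$.

Two further results allow sizes to be written in binary. A *size cap* $b$, chosen when an item is inserted, replaces its size by $\min(\mathsf{size}_i,b)$ and its reward by $R_i(\min(\mathsf{size}_i,b))$. Caps model cancellation, and they appear in the spot scheduling application of [19].

**Theorem 2.** *If policies may use size caps, the problem is $(1-1/e-c)$-hard for some constant $c>0$.*

**Theorem 3.** *Suppose that there are no caps, every size takes at most two values, and every reward is deterministically $1$. For some constant $c>0$:*

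*(a) maximizing the expected number of collected items is $(1-c)$-hard;*

*(b) maximizing a coverage function is $(1-1/e-c)$-hard.*

The constants are very small and we have not optimized them. The theorems separate the stochastic problem from the deterministic one, but do not determine its threshold. All three use the partition matroid.

### 1.3 The Treatment of Overflow

Fukunaga et al. [10] forbid inserting an item that might overflow. Yang et al. [19] remove this restriction, and also discuss giving the overflowing item partial credit. Theorem 1 holds under each of these conventions (Section 5.3).

### 1.4 Our Techniques

**Forcing an exact allocation.** On Feige's unsatisfiable instances, spending $x$ times the intended number of sets covers at most about $1-e^{-x}$ of the universe. This function is strictly concave. If many copies of the instance share a fixed supply of sets, the value can approach $1-1/e$ only when almost every copy gets almost exactly its share. We use this to impose linear equations on a policy.

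**Deadlines.** An item that has size $B-d$ with small probability should be inserted by time $d$. If it is, the run survives the large outcome and can continue with items of size zero. Otherwise that outcome ends the run. When the total risk is $\delta$, meeting all deadlines costs $O(\delta^2)$, while missing a constant fraction costs $\Omega(\delta)$.

**Preventing mixtures.** Deadlines at geometrically growing scales give a sequence of either/or decisions. Decisions at $m$ scales need a budget of $2^{O(m)}$, so a polynomial budget allows only logarithmically many. These are too few to hold an NP witness. They suffice, however, to spell a codeword naming one of polynomially many *packages* of items. We use them to force the policy to choose a single package.

**Storing the witness.** The witness is stored in the set of groups left unused at time $0$, which encodes a labeling of a Label Cover instance. Afterwards a random edge may be revealed, together with a set of points that it covers. A package that complements this set is available only if the labeling satisfies the edge. With any other package, the revealed set adds about $0.53$ of its weight, which is less than $1-1/e$.

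## 2 Other Related Works

**Stochastic Knapsack Problem.** Dean et al. [7] introduced the adaptive problem and proved that several exact questions about it are PSPACE-hard. For correlated sizes and linear rewards, Gupta et al. [12] gave the first constant ratio, and Ma [15] obtained $1/2-\varepsilon$ in pseudo-polynomial time. Approximation schemes are known when the budget may be enlarged by a factor $1+\varepsilon$ [4, 9, 14]. Barak and Talgam-Cohen [3] give a recent account. We know of no earlier constant-factor inapproximability result for a linear objective in this one-dimensional model.

**Hardness of Approximation.** Golovin and Krause [11] prove strong hardness for adaptive maximization with dependent items, whereas our items are independent. We borrow ideas from four sources:

- Kapralov et al. [13] combine Feige's instances with a second obstacle by means of the concave bound $1-e^{-x}$.
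- Gupta et al. [12] exploit the fact that correlation makes the starting time of an item matter.
- Papadimitriou et al. [16] use rare, late requests to test earlier decisions in online stochastic matching.
- Chekuri and Khanna [5] block bins with dummy items to prove hardness of generalized assignment, as we do in Theorem 3.

## 3 Preliminary

Write $\beta=1-1/e$, $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. The *time* in a run is the total size inserted so far.

### 3.1 Two Hard Problems

We apply both of the following reductions to the same 3SAT formula. The YES case is that the formula is satisfiable, and the NO case is that it is not.

**Lemma 4** (Feige [8]; see [13, Section 2]). *For every $\varepsilon>0$, one can compute in polynomial time a set system $(U,\mathcal S)$ and an integer $K$ with the following properties. All sets have size $|U|/K$, and both $|U|/K$ and $|\mathcal S|/K$ are constants depending on $\varepsilon$.*

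- *YES: some $K$ sets $S_1,\dots,S_K$ partition $U$.*
- *NO: for every $j$, any $j$ sets cover at most $(1-e^{-j/K}+\varepsilon)|U|$ points.*

In [13] the bound is $1-(1-1/K)^j+\varepsilon$ for $j\le c_0K$, with $c_0$ any constant. Our form follows because $K$ may be assumed large and the bound is trivial for $j\ge K\ln(1/\varepsilon)$. By concavity, taking disjoint copies preserves the lemma, so $K$ can be replaced by any polynomially bounded multiple.

**Lemma 5** (Label Cover [2, 17]). *For every $\rho>0$ there is an integer $L$ for which one can compute in polynomial time a regular bipartite graph on $W=W_1\cup W_2$ with edge set $E$, and maps $\phi_\tau:[L]\to[L]$ for $\tau\in E$, as follows. A labeling $\ell:W\to[L]$ satisfies $\tau=(u,v)\in W_1\times W_2$ if $\phi_\tau(\ell(u))=\ell(v)$.*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies at most $\rho|E|$ edges.*

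Regularity follows from the usual biregular version by cloning vertices. Disjoint copies make $|W|$ as large as we need.

### 3.2 Blocks, Bundles and Loads

A *block* $z$ is a copy of $U$ with total weight $\mu(z)$, spread equally over its points.

A *bundle* consists of $K$ groups and comes with a list of *templates*. A template specifies a size distribution and a set of blocks. For each template and each $S\in\mathcal S$, every group of the bundle contains one item with that size distribution. The item has reward $1$ and covers the copy of $S$ in each block of the template.

In the YES case, the $k$-th group of a bundle will always use $S_k$. A bundle then covers a block completely if all its groups are collected with templates containing that block.

The *load* $x(z)$ in a run is the number of collected items whose template contains $z$, divided by $K$. For a family $Z$ of blocks, its *average load* is the $\mu$-weighted average of $x(z)$. Its *shortfall* is the $\mu$-weighted average of $(1-x(z))^+$.

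**Lemma 6.** *In the NO case, if $Z$ has average load at most $1$ and shortfall $\sigma$, then bundle items cover weight at most $\mu(Z)(\beta+\varepsilon-\sigma^2/6)$ in $Z$.*

*Proof.* By Lemma 4, at most a fraction $1-e^{-x(z)}+\varepsilon$ of block $z$ is covered. The function $1-e^{-x}$ is concave, and its second derivative is at most $-1/e$ on $[0,1]$. Since $2e<6$,
$$1-e^{-x}\le\beta+\frac{x-1}{e}-\frac{((1-x)^+)^2}{6}\qquad(x\ge0).$$
Average over $Z$ and apply Jensen's inequality to the last term. ∎

### 3.3 Deadlines

Fix $\delta\le1/2$, and give the groups weights $\omega_g\ge0$ that sum to $1$. An item of group $g$ with *deadline* $d\ge-1$ *jumps* to size $B-d$ with probability $\delta\omega_g$. Otherwise it takes its *normal size*, which may itself be random.

A collected item with a deadline is *on time* if it was inserted at time at most $d$, and *late* otherwise. A *hasty* item has normal size $0$ and deadline $-1$, so it is never on time.

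Only one item per group is ever inserted, so we may generate the jumps as follows. *Flag* each group independently with probability $\delta\omega_g$, and let an item with a deadline jump exactly when its group is flagged. The *calm run* is the run obtained by removing all flags and keeping all other randomness, including that of the policy.

**Lemma 7.** *Fix all randomness except the flags. Let $\Lambda$ be the total weight of the groups from which the calm run collects a late item.*

*(i) With probability at least $1-\delta$, the actual run equals the calm run.*

*(ii) With probability at least $\delta\Lambda/4$, the groups from which the actual run collects nothing have total weight at least $\Lambda/2$.*

*Proof.* Part (i) is a union bound. For (ii), list the late groups in their order in the calm run. Call one *leading* if it and the late groups after it have total weight at least $\Lambda/2$. The leading groups have total weight at least $\Lambda/2$.

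A leading group $g$ is the only flagged group with probability at least $\delta\omega_g/2$. In that event the actual run follows the calm run up to $g$ and then overflows, missing weight at least $\Lambda/2$. These events are disjoint for different $g$. ∎

## 4 The Hard Instance

### 4.1 Parameters

Apply Lemma 5 with $\rho=1/20$, and set
$$\xi=10^{-6},\qquad \zeta=\frac{\xi}{12L},\qquad \delta=10^{-8}\zeta^3,\qquad \eta=\frac{\delta\zeta^3}{100}=10^6\delta^2,\qquad \varepsilon=\delta^2.$$
All of these are absolute constants. We assume $|W|\ge\delta^{-2}$.

A *package* is a pair $\pi=(\tau,\alpha)\in E\times[L]$. Let $m$ be the least multiple of $2/\xi$ that is at least $\max\{8\delta^{-4},\,36\ln(L|E|)\}$. Apply Lemma 4 with accuracy $\varepsilon$ and with $K\ge m$.

Assign to every package a set $C_\pi\subseteq[m]$ so that
$$|C_\pi|=m/2,\qquad |C_\pi\cap C_{\pi'}|\le m/3\quad(\pi\ne\pi').\tag{1}$$
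By Hoeffding's inequality, a random set of size $m/2$ meets a fixed one in more than $m/3$ elements with probability at most $e^{-m/36}$. The sets can therefore be chosen greedily, in polynomial time since $m=O(\log|E|)$.

We also need a set $Y$ and subsets $A_\tau\subseteq Y$, for $\tau\in E$, with
$$|A_\tau|=|Y|/4,\qquad |A_\tau\cap A_{\tau'}|=|Y|/16\quad(\tau\ne\tau').\tag{2}$$
Identify the edges with distinct nonzero vectors of $\mathbb F_2^k$, with $k$ as small as possible. Take $Y=\mathbb F_2^k\times\mathbb F_2^k$ and $A_\tau=\{(y,y'):\tau\cdot y=\tau\cdot y'=0\}$.

Finally, define the time scales and the budget by
$$t_1=2|E|K,\qquad t_{r+1}=(3+1/\xi)\,t_r,\qquad M=t_{m+1}+1,\qquad B=2KM+t_{m+1}.$$
These numbers are polynomially bounded.

### 4.2 Target Function

There are three families of blocks.

- The **main blocks** have total weight $1$. They are the blocks $(w,j)$ for $w\in W$ and $j\in[L]$, each of weight $1/(3|W|L)$; the blocks $z_1,\dots,z_{m/2}$, each of weight $2/(3m)$; and one block $z_0$ of weight $1/3$.
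- The **test blocks** are $\langle r,1\rangle$ and $\langle r,2\rangle$ for $r\in[m]$. They have equal weights, with total $\delta$.
- The **edge blocks** are the elements of $Y$. They have equal weights, with total $\eta$.

The objective is the total weight covered, which is less than $2$.

### 4.3 Items

There is a *label bundle* $(w,\alpha)$ for each $w\in W$ and $\alpha\in[L]$. There are also $m/2$ *probe bundles* and one *gate bundle*.

The table lists their templates. In it, $r$ ranges over $[m]$, and $\pi=(\tau,\alpha)$ with $\tau=(u,v)$ ranges over all packages. We put $q=m/(2K)$.

| Bundle | Template | Blocks | Normal size | Deadline |
|---|---|---|---|---|
| every $(w,\alpha)$ | early $j$, for $j<L$ | $(w,j)$ | $0$ | $0$ |
| every $(w,\alpha)$ | spare | $(w,L)$ | $0$ | none |
| $(u,\alpha)$ | left $\pi$ | $\langle r,1\rangle$ for $r\in C_\pi$, and $Y\setminus A_\tau$ | $M$ | none |
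| $(v,\phi_\tau(\alpha))$ | right $\pi$ | $\langle r,2\rangle$ for $r\in C_\pi$ | $M$ | none |
| probe bundle $i$ | probe $r$ | $z_i,\ \langle r,1\rangle,\ \langle r,2\rangle$ | $t_r/(\xi K)$ | $(1+1/\xi)t_r$ |
| probe bundle $i$ | hasty | $z_i$ | $0$ | $-1$ |
| gate bundle | gate $r$ | $z_0$ | $(2+1/\xi)t_r$ with probability $q$, otherwise $0$ | $t_r$ |
| gate bundle | hasty | $z_0$ | $0$ | $-1$ |

Left and right items are called *heavy*. A gate item *closes* if its normal size is positive.

All main blocks that a given bundle can cover have the same weight $\mu$. Each group of that bundle gets weight $\omega_g=\mu/K$. These weights sum to $1$.

Finally, each edge $\tau$ has a *reveal item*, alone in a group of weight $0$. With probability $1/(20|E|)$ it *fires*: it has size $2$ and reward $1$, and covers all of every block in $A_\tau$. Otherwise it has size $1$ and reward $0$. We sample in advance the set $F$ of edges whose reveal items would fire.

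The instance has polynomial size and satisfies the restrictions of Theorem 1.

Every run has the following two properties.

- The main blocks have average load at most the total weight of the groups that are collected. In particular, their average load is at most $1$, and their shortfall is at least the weight of the uncollected groups.
- At most $2K$ heavy items fit, and each touches $m/2$ test blocks. At most $mK/2$ probe items are collected, and each touches two. So the test blocks have average load at most $1$.

## 5 Analysis

Let $v=1+\delta+0.762\,\eta$. This section proves the following two lemmas.

**Lemma 8.** *In the YES case, $\mathsf{OPT}\ge v$.*

**Lemma 9.** *In the NO case, $\mathsf{OPT}\le(1+\delta)\beta+\eta\,(3\beta/4+0.007)$.*

### 5.1 The Satisfiable Case

*Proof of Lemma 8.* Let $\ell$ satisfy all edges. Consider the following policy.

1. For each $w$, match the $L-1$ bundles $(w,\alpha)$ with $\alpha\ne\ell(w)$ to the templates early $1,\dots,L-1$. Insert all these items.
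2. Insert all reveal items. Let $\tau=(u,v)$ be an edge that fired, or any edge if none did. Put $\pi=(\tau,\ell(u))$.
3. For $r=1,\dots,m$, do the following. If $r\notin C_\pi$, insert a whole unused probe bundle with template probe $r$. If $r\in C_\pi$, insert gate $r$ items until one closes or the gate groups run out.
4. Insert hasty items from the remaining gate groups. Insert spare items from the bundles $(w,\ell(w))$ with $w\notin\{u,v\}$.
5. Insert the bundle $(u,\ell(u))$ with template left $\pi$, and the bundle $(v,\ell(v))$ with template right $\pi$.

If an item jumps and still fits, the policy abandons this plan. It completes all main blocks using early, spare and hasty items, all of which have normal size $0$.

Consider the calm run. Step 1 takes place at time $0$, and step 2 ends by time $t_1$. By induction, iteration $r$ of step 3 starts by time $t_r$, all its items are on time, and it ends by time $t_{r+1}$. Hence the $2K$ heavy items fit.

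The calm run covers all main blocks except $(u,L)$ and $(v,L)$, whose total weight is at most $\delta^2$. It covers the test blocks with $r\notin C_\pi$ by probe items, and those with $r\in C_\pi$ by heavy items. It covers $Y\setminus A_\tau$, and also $A_\tau$ if $F\ne\emptyset$. Since $\Pr[F\ne\emptyset]\ge1-e^{-1/20}\ge0.04875$, its expected value is at least
$$1+\delta+0.7621\,\eta-\delta^2.$$

It remains to bound the loss caused by flags.

- Two or more groups are flagged with probability at most $\delta^2/2$. This costs at most $\delta^2$.
- Let $N$ be the number of gate items needed for $m/2$ closings. It has mean $K$ and variance at most $2K^2/m$, so $\mathbb E(K-N)^+\le K\sqrt{2/m}\le K\delta^2/2$. A group that is hasty in the calm run is thus flagged with probability at most $\delta^3$. This costs at most $\delta^2$.
- If exactly one group is flagged and it is not hasty in the calm run, then either nothing jumps or the jump fits. In the latter case all main blocks are covered. This costs at most $\delta(\delta+\eta)\le2\delta^2$.

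The expected value is at least $1+\delta+0.7621\,\eta-5\delta^2\ge v$, because $\delta^2=10^{-6}\eta$. ∎

### 5.2 The Unsatisfiable Case

Fix any policy. Let $\sigma_{\rm main}$ and $\sigma_{\rm test}$ denote the shortfalls of the main and test blocks in a run.

Call the calm run *tidy* if $\sigma_{\rm main}$, $\sigma_{\rm test}$ and its late weight $\Lambda$ are all at most $\zeta$. Call it *unlucky* if it has at least $(1-\xi)K$ on-time gate items but fewer than $m/2-\xi m$ of them close, and *lucky* otherwise.

Successive on-time gate items close independently with probability $q$. Among $\lceil(1-\xi)K\rceil$ such trials, the number of closings has mean at least $(1-\xi)m/2$ and variance at most $m/2$. By Chebyshev's inequality,
$$\Pr[\text{unlucky}]\le\frac{2}{\xi^2m}\le\delta.\tag{3}$$

We first show that a tidy, lucky run uses essentially one package. Let $K\lambda_1(\pi)$ and $K\lambda_2(\pi)$ be the numbers of left $\pi$ and right $\pi$ items collected in the calm run.

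**Lemma 10.** *If the calm run is tidy and lucky, there is a package $\pi^*$ such that, for both $i=1$ and $i=2$,*
$$\frac34\le\lambda_i(\pi^*)\le1+4\xi,\qquad \sum_{\pi\ne\pi^*}\lambda_i(\pi)\le48\xi.$$

*Proof.* The load of $z_0$ is at least $1-3\zeta$, and at most $3\zeta K$ items of the gate bundle are late. So at least $(1-\xi)K$ gate items are on time, and at least $m/2-\xi m$ of them close.

After a gate $r$ item closes, the time exceeds $t_r$. The on-time closings therefore have distinct indices $r$. Let $\mathcal C$ consist of exactly $m/2-\xi m$ of these indices.

Fix $r\in\mathcal C$. The closing item was inserted by time $t_r$, so at most $\xi K$ probe $r$ items precede it. Every probe $r$ item that follows it is late. Moreover, at most $3\zeta mK/2$ probe items are late in total. For each $i$, probe items thus put total load at most $\xi m/2+3\zeta m/2$ on the blocks $\langle r,i\rangle$ with $r\in\mathcal C$.

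The sum of $(1-x(z))^+$ over all test blocks is at most $2\zeta m$. Heavy items must supply the rest of the load. Since $\zeta\le\xi/12$, this gives
$$\sum_\pi\lambda_i(\pi)\,|C_\pi\cap\mathcal C|\ \ge\ \frac m2-2\xi m\qquad(i=1,2).\tag{4}$$
As $|C_\pi|=m/2$, we get $\sum_\pi\lambda_i(\pi)\ge1-4\xi$ for both $i$. The two sums add up to at most $2$, so each is at most $1+4\xi$.

Let $\pi^*$ maximize $|C_\pi\cap\mathcal C|$. Every other package has $|C_\pi\cap\mathcal C|\le5m/12$. Otherwise two packages would share more than $5m/6-m/2=m/3$ elements, contradicting (1). Now (4) gives
$$\frac m2-2\xi m\ \le\ \frac m2(1+4\xi)-\frac m{12}\sum_{\pi\ne\pi^*}\lambda_i(\pi).$$
So the last sum is at most $48\xi$, and $\lambda_i(\pi^*)\ge1-52\xi\ge3/4$. ∎

Next we show that $\pi^*$ is drawn from a small set that is fixed before any edge is revealed.

**Lemma 11.** *There is a random set $E^*\subseteq E$, independent of $F$ and with $|E^*|\le(\rho+2\xi)|E|$, that contains the edge of $\pi^*$ whenever the calm run is tidy and lucky.*

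*Proof.* The *opening* of the calm run consists of the items inserted before the first item whose realized size is positive. Both outcomes of a reveal item have positive size, so the opening is independent of $F$. It contains every on-time early item, and no heavy item.

Call $\alpha$ *open* at $w$ if the opening leaves at least $3K/4$ groups of the bundle $(w,\alpha)$ unused. Call $w$ *ambiguous* if it has two or more open labels.

If more than $\xi|W|$ vertices are ambiguous, put $E^*=\emptyset$. Otherwise let $E^*$ consist of the edges $\tau=(u,v)$ for which some $\alpha$ is open at $u$ and $\phi_\tau(\alpha)$ is open at $v$. This set depends only on the opening.

By regularity, at most $2\xi|E|$ edges touch an ambiguous vertex. All other edges of $E^*$ are satisfied by a labeling that gives each unambiguous vertex its open label, if it has one. This proves the size bound.

If $w$ is ambiguous, on-time early items put total load at most $L-3/2$ on the $L-1$ blocks $(w,j)$ with $j<L$. The missing load of $1/2$ is either shortfall or is supplied by late items. Each ambiguous vertex therefore contributes at least $1/(6|W|L)$ to $\sigma_{\rm main}+\Lambda$. A tidy run thus has at most $12L\zeta|W|=\xi|W|$ ambiguous vertices.

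Finally, write $\pi^*=(\tau,\alpha)$ with $\tau=(u,v)$. By Lemma 10, each of the bundles $(u,\alpha)$ and $(v,\phi_\tau(\alpha))$ supplies at least $3K/4$ heavy items. Both labels are therefore open, and $\tau\in E^*$. ∎

These two lemmas limit the coverage of the edge blocks. Define the non-negative random variable
$$\Phi=\frac{3\beta}4+53\xi+\Big(\frac14-\frac{3\beta}{16}\Big)|F|+\frac{3\beta}{16}\,|F\cap E^*|.$$

**Lemma 12.** *A tidy, lucky calm run covers weight at most $\eta\Phi$ in the edge blocks. Moreover, $\mathbb E\Phi\le3\beta/4+0.00693$.*

*Proof.* Let $\tau^*$ be the edge of $\pi^*$. By Lemma 10, a block $y\in Y$ has load at most $\mathbf 1[y\notin A_{\tau^*}]+52\xi$. By Lemma 4, bundle items cover at most a fraction $\beta\,\mathbf 1[y\notin A_{\tau^*}]+53\xi$ of it. Allowing for all reveal items in $F$, the covered fraction of $y$ is at most
$$\beta\,\mathbf 1[y\notin A_{\tau^*}]+53\xi+\sum_{\tau\in F}\mathbf 1[y\in A_\tau]\big(1-\beta\,\mathbf 1[y\notin A_{\tau^*}]\big).$$

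Average over $y$ using (2). An edge $\tau\ne\tau^*$ contributes $1/4-3\beta/16$ to the sum, and $\tau^*$ contributes $1/4$. Since $\tau^*\in E^*$, the average is at most $\Phi$.

We have $\mathbb E|F|=1/20$, and by independence $\mathbb E|F\cap E^*|\le(\rho+2\xi)/20$. Hence
$$\mathbb E\Phi-\frac{3\beta}4\le53\xi+\frac{0.13148+0.11853\cdot0.050002}{20}<0.00693.\qquad∎$$

*Proof of Lemma 9.* By Lemma 6 and the two properties at the end of Section 4, every run has value at most
$$(1+\delta)(\beta+\varepsilon)-\frac{\sigma_{\rm main}^2+\delta\,\sigma_{\rm test}^2}{6}+\eta a,\tag{5}$$
where $a\le1$ is the covered fraction of the edge blocks. Condition on all randomness except the flags, and consider three cases.

*Case 1: the calm run is not tidy.* If one of its shortfalls exceeds $\zeta$, Lemma 7(i) shows that the actual run has
$$\mathbb E[\sigma_{\rm main}^2+\delta\sigma_{\rm test}^2]\ge\delta\zeta^2/2.$$
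If instead $\Lambda>\zeta$, Lemma 7(ii) shows that $\sigma_{\rm main}\ge\zeta/2$ with probability at least $\delta\zeta/4$. The same expectation is then at least $\delta\zeta^3/16$.

Either way, the subtracted term in (5) has expectation at least $\delta\zeta^3/96\ge\eta$. It cancels the last term, so the expected value is at most $(1+\delta)(\beta+\varepsilon)$.

*Case 2: the calm run is tidy and lucky.* By Lemmas 7(i) and 12, $\mathbb E a\le\Phi+\delta$.

*Case 3: the calm run is tidy and unlucky.* We use $a\le1$. By (3), this case has probability at most $\delta$.

Removing the conditioning, the expected value is at most
$$(1+\delta)(\beta+\varepsilon)+\eta(\mathbb E\Phi+2\delta)\le(1+\delta)\beta+\eta\,(3\beta/4+0.00694),\tag{6}$$
where we used $\varepsilon=10^{-6}\eta$. ∎

*Proof of Theorem 1.* Since $0.012\beta>0.0075$, the bound in Lemma 9 is at most $\beta v-\eta/2000$. As $v\le2$, Lemmas 8 and 9 prove the theorem with $c=\eta/4000$. ∎

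### 5.3 Other Conventions

**Credit for the overflowing item.** Suppose the overflowing item keeps all or part of its reward. Lemma 8 is unaffected. An extra bundle item adds at most $2/K\le2\delta^2$, which fits in the slack between (6) and Lemma 9. An extra reveal item is already counted, both in $\Phi$ and in the bound $a\le1$.

**No risk of overflow.** Suppose an item may be inserted only when its largest possible size fits. Lower the jump probabilities to $\delta^2\omega_g$. Now no item can be late, so $\Lambda=0$, and the proof of Lemma 9 needs only Lemma 7(i).

In Lemma 8, omit the hasty items and stop at the first jump. These changes lose at most $\delta^2$ and $2\delta^2$, respectively, from the expected value of the calm run. The lemma therefore still holds.

**Positive sizes.** If there are $G$ groups, replace each size $s$ by $(G+1)s+1$ and the budget by $(G+1)B+G$. Exactly the same sequences of outcomes fit, so items of size zero are not essential.

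## 6 Conclusion

With random sizes, the ratio $1-1/e$ cannot be attained for a submodular objective under a knapsack constraint and a partition matroid, even in pseudo-polynomial time. The exact threshold remains open, and our results do not decide whether the ratio $1/2$ of the linear problem is attainable. We also leave open whether the gap below $1-1/e$ persists without the partition matroid, or with size caps and a polynomial budget.

## A Missing Proofs

Both proofs use the following gadget. Given integers $k$ and $N$, put $t_1=0$, $t_{r+1}=t_r+k(t_r+1)$ and $B=2t_{N+1}+1$. These numbers have polynomially many bits. Each *region* $r\in[N]$ has two kinds of items.

- A *short* item has normal size $t_r+1$ and deadline $k(t_r+1)-1$.
- A *long* item has normal size $k(t_r+1)$ and deadline $t_r$.

By induction on $r$, a run without jumps can visit the regions in order and insert, on time, either $k$ short items or one long item from each. Conversely, once a long item of a region has run for its normal size, no further item of that region is on time. Once a short item has done so, no long item of that region is on time.

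### A.1 Proof of Theorem 2

A cap can neutralize a jump, so here we attach a reward to jumps.

Apply Lemma 5 with $\rho=10^{-4}$. Put $\zeta=\rho/(2L)$, $\gamma=\zeta^2/6$ and $\varepsilon=\gamma/1000$, and apply Lemma 4. Use the gadget with $k=K$ and one region for each triple $r=(u,H,j)$, where $u\in W_1$, $H:[L]\to[4]$ and $j\in[4]$.

There is a block for each pair $(\tau,b)\in E\times[L]$ and a block for each region. Each of these two families has total weight $1/2$, shared equally. The items are as follows.

- Each $u\in W_1$ has a bundle with a template of size $0$ for each $\alpha\in[L]$. It covers the blocks $(\tau,b)$ with $\tau\ni u$ and $b\ne\phi_\tau(\alpha)$, and the blocks $(u,H,j)$ with $j\ne H(\alpha)$.
- Each $v\in W_2$ has a bundle with a template of size $0$ for each $b\in[L]$. It covers the blocks $(\tau,b)$ with $\tau\ni v$.
- Each pair $(u,H)$ has a bundle with a template for each $j\in[4]$. Its items are short items of region $(u,H,j)$ and cover that region's block. They have *bonus* $1/K$.
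- Each region has one long item in its own group. It covers no block and has bonus $1/4$.

Each short or long item jumps with probability $p=\varepsilon/G$, where $G$ is the number of groups. Its reward is $0$ below its normal size, $1$ from its normal size onwards, and $2$ from its jump size onwards. At reward $2$ it also covers a private point, whose weight is $\gamma/(Np)$ times its bonus.

An *attempt* is an on-time insertion of such an item with no cap below its jump size. An attempted item is always collected, and only attempts can cover private points. The expected value from private points is therefore $\gamma\,\mathbb E X$, where $X$ is the total bonus of all attempts divided by $N$.

**YES case.** Insert the vertex bundles according to a satisfying labeling $\ell$. In region $(u,H,j)$, insert $K$ short items if $j=H(\ell(u))$, and the long item otherwise.

With probability at least $1-\varepsilon$ nothing jumps. Then all blocks are covered and $X=\frac14\cdot1+\frac34\cdot\frac14=\frac7{16}$. So $\mathsf{OPT}\ge v:=(1-\varepsilon)(1+7\gamma/16)$.

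**NO case.** Fix any run, and count in the loads only collected items with positive reward. The average load is at most $1$. Let $\sigma$ be the overall shortfall, and put $s(z)=(1-x(z))^+$. The average of $s(z)$ over either family of blocks is at most $2\sigma$.

Let $x_w(\alpha)$ be the fraction of the bundle of $w$ collected with template $\alpha$, and let $|x_w|=\sum_\alpha x_w(\alpha)\le1$. For $u\in W_1$, let $\alpha_u$ maximize $x_u$, and put $a_u=x_u(\alpha_u)$.

For an edge $\tau=(u,v)$ and $b=\phi_\tau(\alpha_u)$, the block $(\tau,b)$ has load at most $1-a_u+x_v(b)$. Hence $x_v(b)\ge a_u-s(\tau,b)$. Label each $u$ with $\alpha_u$, and each $v$ with $b$ with probability at least $x_v(b)$. Soundness and regularity give
$$\mathbb E_u\,a_u\le\rho+2L\sigma.$$

Let $Ky_r$ be the number of short items counted in region $r=(u,H,j)$. The block of this region has load $y_r+|x_u|-x_u(H^{-1}(j))$. Since $|x_u|\le1$,
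$$\Big(\frac14-y_r\Big)^+\le s(r)+\Big|x_u(H^{-1}(j))-\frac{|x_u|}4\Big|.$$
For uniformly random $H$, the expression inside the absolute value has mean $0$ and variance at most $\sum_\alpha x_u(\alpha)^2\le a_u$.

A region cannot have both long and short attempts. Its total bonus is thus at most $\max(y_r,1/4)=y_r+(1/4-y_r)^+$. The average of $y_r$ is at most $1/4$, so
$$X\le\frac14+2\sigma+\sqrt{\rho+2L\sigma}.$$

If $\sigma\le\zeta$, this gives $X\le0.27$. If $\sigma>\zeta$, then $X\le1$ and Lemma 6 subtracts at least $\gamma$. In both cases, the block coverage plus $\gamma X$ is at most $\beta+\varepsilon+0.27\gamma$.

Since $7\beta/16>0.2765$, we obtain $\mathsf{OPT}\le\beta v-0.004\gamma\le(\beta-\gamma/500)\,v$. ∎

### A.2 Proof of Theorem 3

**(a)** Apply Lemma 4 with $\varepsilon=1/10$. Use the gadget with $k=|U|/K$ and one region for each of the $N=|\mathcal S|$ sets. There are two kinds of groups.

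- Each point of $U$ has a group, containing a short item for every set that contains the point.
- There are $N-K$ further groups, each containing a long item for every region.

Every group also contains a hasty item. All $G=|U|+N-K$ groups have equal weight, and jumps are as in Section 3.3. Put
$$\theta=\frac1{10(k+N/K)},\qquad \delta=\frac{\theta^2}{32}.$$
Both are constants, and $\theta G\le K/10$.

In the YES case, use short items in the $K$ regions of the partition and long items in all other regions. After a jump, finish with hasty items. All groups are collected unless two are flagged, which has probability at most $\delta^2/2$. So $\mathsf{OPT}\ge(1-\delta^2/2)G$.

In the NO case, we claim that at least $K/10$ groups supply no on-time item in the calm run. This is clear if at least $K/10$ of the long groups supply none. Otherwise more than $N-1.1K$ regions have an on-time long item, so the on-time short items come from fewer than $1.1K$ regions. Their sets cover at most $(1-e^{-1.1}+0.1)|U|<0.8|U|$ points, which proves the claim.

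The calm run therefore has uncollected weight at least $\theta/2$ or late weight at least $\theta/2$. By Lemma 7, the expected uncollected weight in the actual run is at least $\min(\theta/4,\ \delta\theta^2/32)=\delta^2$. So $\mathsf{OPT}\le(1-\delta^2)G$.

**(b)** Take a second instance $(U',\mathcal S',K')$ from Lemma 4, with accuracy $\delta^2/100$. By taking disjoint copies of both set systems, we may assume $K'=G$; this does not change $\theta$ or $\delta$.

Replace each item of part (a) by one copy for every $S\in\mathcal S'$, which covers $S$. Let $f$ be the covered fraction of $U'$.

In the YES case, the $g$-th group uses the $g$-th set of the partition, and $\mathsf{OPT}\ge1-\delta^2/2$.

In the NO case, let $X$ be the fraction of groups collected. Part (a) gives $\mathbb EX\le1-\delta^2$. Using $1-e^{-X}\le\beta+(X-1)/e$,
$$\mathsf{OPT}\le\beta-\frac{\delta^2}e+\frac{\delta^2}{100}\le\beta\Big(1-\frac{\delta^2}2\Big)-0.04\,\delta^2.\qquad∎$$
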